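# EXPONENTIAL LOWER BOUNDS FOR OBJECTIVE-INDEPENDENT SEMIDEFINITE RELAXATIONS OF QUADRATIC PROGRAMS WITH TWO OR THREE QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratically constrained quadratic program can be relaxed by replacing the cone of quadratic functions nonnegative on its feasible set with a semidefinite representable subcone, chosen independently of the objective. We consider an unbounded set in $\mathbb R^n$ defined by two nonconvex constraints, and the product of three Euclidean balls. For both, the least size of an $\epsilon$-accurate subcone is $(1/\epsilon)^{\Theta(n)}$ when $n$ is large and $\epsilon\le n^{-864}$. Hence a grid is optimal up to the constant in the exponent, although quadratic optimization over three balls takes polynomial time. With two constraints, an exponential lower bound also holds for problems satisfying the extended global optimality condition of Lu, Fang, Jin, Wang, and Xing.

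**Key words.** quadratically constrained quadratic programming, conic relaxation, semidefinite extension complexity, global optimality condition

**AMS subject classifications.** 90C20, 90C22, 90C26, 68Q17

## 1. Introduction.

We consider the quadratically constrained quadratic programming problem

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad & G_i(x)=\tfrac12x^TQ_ix+c_i^Tx-b_i\le0,\qquad i=1,\dots,m,
\end{aligned}\tag{QCQP}
$$

where $x\in\mathbb R^n$ and the matrices are real and symmetric. Let $\mathcal F$ be its feasible set, and let $D_{n+1}$ be the cone of quadratic functions nonnegative on $\mathcal F$.

Sturm and Zhang [21] wrote QCQP as a linear program over $D_{n+1}$. Lu, Fang, Jin, Wang, and Xing [15] used this cone to extend the positive semidefiniteness condition for global optimality. Under their condition and a constraint qualification, two successive conic programs recover the optimal multipliers. Their algorithm needs a computable cone $C_{n+1}\subseteq D_{n+1}$ designed from $\mathcal F$, and their paper ends with the problem of constructing good inner approximations of $D_{n+1}$.

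Small approximations would be most plausible when $m$ is small. For one strictly feasible constraint, the S-lemma [18] describes $D_{n+1}$ exactly with size $n+2$. Exact relaxations are known for several classes with two constraints [21, 22], and stronger relaxations continue to be developed [10]. NP-hardness is no obstacle here. Building on Barvinok [3], Bienstock [6] solves QCQP to tolerance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$, whenever $m$ is fixed and one constraint is strictly convex. One might therefore hope for approximations as economical as those of Ben-Tal and Nemirovski for the second order cone [5].

Two kinds of obstruction to semidefinite formulations are known. Scheiderer [20] and Bodirsky, Kummer, and Thom [8] proved that certain cones of nonnegative polynomials have no exact formulation. Lee, Raghavendra, and Steurer [14] proved size lower bounds for combinatorial problems. These were recently strengthened by Kothari and Lin [13] and by Pelleriti and Pokutta [17]. There are also bounds for separable states [11] and for polynomially solvable problems, including perfect matching [16]. We know of no earlier superpolynomial bound, at inverse polynomial accuracy, for a QCQP feasible set with a bounded number of constraints.

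In this paper, we prove a bound of the optimal order. For $n=3p$ and $x=(x^1,x^2,x^3)\in(\mathbb R^p)^3$, let

$$
\mathcal K_p=\{x: |x^1|^2\le|x^3|^2,\ |x^2|^2\le|x^3|^2\},\qquad
\mathcal B_p=\{x: |x^j|^2\le1,\ j=1,2,3\}.
$$

For either set, with $n$ large and $\epsilon\le n^{-864}$, the least size of a semidefinite representable, $\epsilon$-accurate inner approximation of $D_{n+1}$ is

$$
(1/\epsilon)^{\Theta(n)}
$$

(Theorem 5.1). In particular, size polynomial in $n$ and $1/\epsilon$ is impossible. For sufficiently small $\epsilon$, a similar bound holds for any $m\ge2$ constraints such that every nonzero combination of their Hessians has many negative eigenvalues (Theorem 5.2). We also construct a set with two constraints on which the algorithm of [15] needs a cone of size $n^{\Omega(n)}$ to solve all the problems that it would solve using $D_{n+1}$ (Theorem 6.1). All these results concern cones that do not depend on the objective. The constants have not been optimized.

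The proof uses Scheiderer's idea of testing a formulation on shrinking translates of a polynomial that is not a sum of squares. As in [13, 14], we convert a small matrix factorization into a sum of squares of low degree. The main difficulty is to do this inside the zero set of only two quadratic forms, with only $O(d)$ variables for degree $d$. We achieve it by averaging along null lines, and by a real analogue of the multiplication of shared secrets in [4].

Section 2 defines size and accuracy. Section 3 constructs a quartic that cannot be approximated by local squares, and section 4 turns it into a lower bound for factorizations. The size bounds are proved in section 5 and applied to KKT solutions in section 6.

## 2. Computable cones and factorizations.

Let $\mathcal M_n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S_n$ its positive semidefinite cone. We write $A\cdot B=\operatorname{tr}(A^TB)$. The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. A matrix $U\in\mathcal M_{n+1}$ is identified with the function

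$$
U(x)=\begin{bmatrix}1\\x\end{bmatrix}^TU\begin{bmatrix}1\\x\end{bmatrix}.
$$

Thus $I(x)=1+|x|^2$, and the norm of a quadratic function is that of its matrix. Objectives may include a constant term. The optimal value of a problem is denoted by $V(\cdot)$.

A cone has *size at most $r$* if it is a linear image of $\mathcal S_r\cap\mathcal L$ for a subspace $\mathcal L\subseteq\mathcal M_r$. Arbitrary real coefficients are allowed, and the orders of several semidefinite blocks are added. A cone $C_{n+1}\subseteq D_{n+1}$ is *$\epsilon$-accurate* if

$$
U+\epsilon\|U\|I\in C_{n+1}\qquad\text{for all }U\in D_{n+1}.
$$

Let $r(\mathcal F,\epsilon)$ be the least size of such a cone.

With $L(x,\lambda)=F(x)+\sum_i\lambda_iG_i(x)$, the relaxation of [15] can be written as

$$
\sup\{\gamma:\ L(\cdot,\lambda)-\gamma\in C_{n+1},\ \lambda\ge0\}.\tag{COR1}
$$

Its error is related to accuracy as follows.

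**Lemma 2.1.** *If $C_{n+1}\subseteq D_{n+1}$ has size at most $r$, then*

$$
C^+=C_{n+1}+\mathcal S_{n+1}+\Big\{-\sum_i\lambda_iG_i:\lambda\ge0\Big\}\subseteq D_{n+1}
$$

*has size at most $r+n+m+1$. If $V(\mathrm{COR1})>-\epsilon$ for an objective $F$, then $F+\epsilon\in C^+$. In particular, $C^+$ is $\epsilon$-accurate if the relaxation gap is less than $\epsilon$ for all objectives of norm one that are bounded below on $\mathcal F$.*

*Proof.* Sizes add under sums of cones. If $(\gamma,\lambda)$ is feasible and $\gamma>-\epsilon$, then

$$
F+\epsilon=(L(\cdot,\lambda)-\gamma)+(\gamma+\epsilon)-\sum_i\lambda_iG_i\in C^+.
$$

For the last claim, apply this to $F\in D_{n+1}$ of norm one and add $\epsilon|x|^2$. □

A grid gives the following upper bound.

**Lemma 2.2.** *For every $\mathcal F$ and $\epsilon>0$, we have $r(\mathcal F,\epsilon)\le(1+4/\epsilon)^{n+1}+2n+2$.*

*Proof.* Take a maximal $\epsilon/2$-separated set $\{v_l\}$ among the unit vectors $(1,x)/|(1,x)|$, $x\in\mathcal F$. By volume comparison, it has at most $(1+4/\epsilon)^{n+1}$ elements. Unit vectors $v,v'$ at distance at most $\epsilon/2$ satisfy $|v^TUv-v'^TUv'|\le\epsilon\|U\|$. Therefore

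$$
\{U+\epsilon tI:\ -tI\preceq U\preceq tI,\ v_l^TUv_l\ge0\text{ for all }l\}
$$

is contained in $D_{n+1}$ and is $\epsilon$-accurate. □

For lower bounds, we use the factorization principle of Gouveia, Parrilo, and Thomas [12].

**Lemma 2.3.** *If $C_{n+1}\subseteq D_{n+1}$ has size at most $r$, there are a Borel map $A:\mathcal F\to\mathcal S_r$ and matrices $B_U\in\mathcal S_r$ such that*

$$
U(x)=A(x)\cdot B_U\qquad(x\in\mathcal F,\ U\in C_{n+1}).
$$

*Proof.* Write $C_{n+1}=\Lambda(\mathcal S_r\cap\mathcal L)$ with $\Lambda$ linear. After restricting to the range of an element of maximal rank, we may assume that $\mathcal L$ contains a positive definite matrix. Then $(\mathcal S_r\cap\mathcal L)^*=\mathcal S_r+\mathcal L^\perp$. Hence, for $x\in\mathcal F$, the functional $B\mapsto(\Lambda B)(x)$ is represented on $\mathcal L$ by a positive semidefinite matrix. Let $A(x)$ be the one of least Frobenius norm. This map is semialgebraic and therefore Borel. For $B_U$, take any preimage of $U$ in $\mathcal S_r\cap\mathcal L$. □

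## 3. A quartic function and local squares.

In this section and the next, $d$ is an integer exceeding a sufficiently large absolute constant, and

$$
k=3000d,\quad K=3(2k-1),\quad N=3K+3,\quad 0<\tau\le K^{-12},\quad \delta=\tau^{15}.\tag{3.1}
$$

Constants in $O(\cdot)$ are absolute. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in $\tau$.

For $z\in\mathbb R^3$ and $j=1,2$, put

$$
\ell_j=z_j+z_3,\qquad q_j(z)=z_j^2-z_3^2=\ell_j^2-2z_3\ell_j,\qquad T(z)=\ell_1\ell_2.
$$

These are the homogenized constraints and objective of example (P2) in [15]. Let

$$
\Phi_0=T+1+\tfrac14(q_1^2+q_2^2).
$$

**Lemma 3.1.** *We have $T+\max\{q_1,q_2,0\}\ge0$ on $\mathbb R^3$. Moreover, there are finitely many points $\zeta_l$ in the unit ball and real numbers $\mu_l$ such that*

$$
\sum_l\mu_l\Phi_0(\zeta_l)=-1,\qquad \sum_l\mu_l\varphi(\zeta_l)^2\ge0
$$

*for every real polynomial $\varphi$ of degree at most two.*

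*Proof.* If $T<0$, then $|\ell_2|q_1+|\ell_1|q_2=-T(|\ell_1|+|\ell_2|)$. This proves the first claim.

Suppose that $\Phi_0$ is a sum of squares of polynomials of degree at most two. Their quadratic parts vanish at the four points $(\pm1,\pm1,1)$, so they lie in the span of $q_1,q_2$. Comparing terms of degree two shows that $T$ is a positive semidefinite form plus a combination of $q_1,q_2$. Now take the positive semidefinite matrix with diagonal entries $1$ and other entries $-1/2$. Its inner products with $q_1,q_2,T$ are $0,0,-1/2$, a contradiction.

The cone of these sums of squares is closed, so a linear functional on the polynomials of degree at most four separates $\Phi_0$ from it. Every such functional is a finite combination of evaluations in the unit ball. □

We next distribute $z$ over $K$ coordinates, keeping the forms $q_j$ diagonal.

**Lemma 3.2.** *There is an orthogonal $k\times k$ matrix $P$ whose submatrices with at most $3d$ rows and at most $3d$ columns all have norm at most $1/2$.*

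*Proof.* Choose $P$ from Haar measure. For fixed unit vectors $v,v'$, the spherical cap bound [2, Lemma 2.2] gives $\Pr(|v^TPv'|>1/4)\le2e^{-k/32}$. For each set of $3d$ coordinates, take a $1/4$-net of its unit sphere with at most $9^{3d}$ points. The norm of a submatrix is at most twice the maximum of $|v^TPv'|$ over the two corresponding nets. The probability of failure is thus at most

$$
2\left[\binom{k}{3d}9^{3d}\right]^2e^{-k/32}\le2(9000e)^{6d}e^{-93d}<1.\qquad\square
$$

Split $s\in\mathbb R^K$ into three pairs $(a^j,\bar a^j)\in\mathbb R^k\times\mathbb R^{k-1}$. Define linear coordinates $(z,\rho,\beta)$ on $\mathbb R^K$ by

$$
Pa^j=(z_j,\hat a^j),\qquad \rho^j=\hat a^j+\bar a^j,\qquad \beta^j=\hat a^j-\bar a^j\qquad(j=1,2,3).
$$

Then $|s|^2=|z|^2+(|\rho|^2+|\beta|^2)/2$. For $j=1,2$, let

$$
S_j(s)=\big(|a^j|^2-|\bar a^j|^2\big)-\big(|a^3|^2-|\bar a^3|^2\big)=\sum_{i=1}^K\chi_{ji}s_i^2,
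$$

where $\chi_{ji}\in\{0,\pm1\}$. Since $|a^j|^2-|\bar a^j|^2=z_j^2+\rho^j\cdot\beta^j$, we have

$$
|S_j(s)-q_j(z)|\le|\rho||\beta|.\tag{3.2}
$$

The quartic we need is

$$
\Phi(s)=T(z)+\tau^2(1+|\rho|^2)+\frac{S_1(s)^2+S_2(s)^2+|\beta|^2}{4\tau^2}.
$$

On $[-1,1]^K$, it satisfies

$$
|\Phi|=O(K^2\tau^{-2}),\qquad|\nabla\Phi|=O(K^{3/2}\tau^{-2}).\tag{3.3}
$$

Let $s(z,\rho)$ be the point with coordinates $(z,\rho,0)$. By (3.2),

$$
\Phi(s(\tau\zeta,\rho))=\tau^2\big(\Phi_0(\zeta)+|\rho|^2\big).\tag{3.4}
$$

For $\omega\in\mathbb R^K$, define $\omega'$ and $\omega''$ by $\omega\cdot s(z,\rho)=\omega'\cdot z+\omega''\cdot\rho$.

**Lemma 3.3.** *If $\omega\ne0$ has at most $2d$ nonzero entries, then $\omega''\ne0$ and $|\omega'|\le2|\omega''|$.*

*Proof.* It suffices to treat one of the three pairs, say $(a,\bar a)$, of $\omega$. The corresponding part of $\omega'$ is the first entry of $Pa$. The corresponding part of $2\omega''$ is $\bar a$ plus the remaining entries of $Pa$.

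Consider the first row together with the rows corresponding to the support of $\bar a$. There are at most $3d$ of them, so $Pa$ has norm at most $|a|/2$ on these rows. On the other rows, its norm is at least $\sqrt3|a|/2$. Hence, within this pair, $|\omega'|\le|a|/2$ and $|\omega''|\ge\sqrt3|a|/4$. If $a=0$, then $\omega''=\bar a/2$. Both claims follow. □

Call a map from $[-1,1]^K$ to a Euclidean space *$d$-local* if it is a finite sum of terms, each a constant vector times a product of at most $d$ indicators of the form $\mathbf 1[s_i\in\text{an interval}]$. The intervals may be arbitrarily short.

**Theorem 3.4.** *Under (3.1), no $d$-local map $h$ satisfies $\big||h|^2-\Phi\big|\le\tau^{5/2}$ throughout $[-1,1]^K$.*

*Proof.* Suppose that $h$ does. By (3.3), $|h|=O(K/\tau)$. Extend $h$ from $[-1,1)^K$ with period two in each coordinate.

*Step 1: averaging over $\rho$.* Fix a real Schwartz function $\phi$ on $\mathbb R$ with $\int\phi^2=1$ and Fourier transform supported in $[-1,1]$. Put

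$$
\psi(\rho)=\prod_i\tau^{-1/8}\phi(\tau^{-1/4}\rho_i),\qquad
\mathcal I(z)=\int\psi(\rho)^2|h(s(z,\rho))|^2\,d\rho.
$$

Then $\int\psi^2=1$ and $\int|\rho|^2\psi^2=O(K\tau^{1/2})=o(1)$. The transform $\hat\psi$ is supported in the ball of radius $M=\sqrt K\tau^{-1/4}$.

If $|\rho|>1$, some coordinate satisfies $|\tau^{-1/4}\rho_i|>\tau^{-1/8}$. The rapid decay of $\phi$ therefore gives $\int_{|\rho|>1}\psi^2=O(\tau^9)$. If $|\rho|\le1$ and $|z|\le\tau$, then $|s(z,\rho)|<1$. It follows from (3.4) that

$$
\mathcal I(\tau\zeta_l)=\tau^2\big(\Phi_0(\zeta_l)+o(1)\big)\qquad\text{for every }l.\tag{3.5}
$$

*Step 2: passage to a trigonometric polynomial.* The product Fejér means of $h$ are bounded by $\sup|h|$, and each of their frequencies has at most $d$ nonzero entries. They converge to $h$ wherever no coordinate is a breakpoint. By Lemma 3.3, every coordinate of $s(z,\rho)$ is a nonconstant affine function of $\rho$. So, for each fixed $z$, convergence holds for almost every $\rho$.

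By dominated convergence, we may replace $h$ by one of these means and retain (3.5). From now on, $h(s)=\sum_\omega h_\omega e^{\mathrm i\omega\cdot s}$ is a finite sum, and $\mathcal I(z)=O(K^2/\tau^2)$ on all of $\mathbb R^3$.

*Step 3: removal of high frequencies in $z$.* Plancherel's theorem, with the unitary Fourier transform, gives

$$
\mathcal I(z)=\int\Big|\sum_\omega h_\omega e^{\mathrm i\omega'\cdot z}\hat\psi(\eta-\omega'')\Big|^2d\eta.
$$

Order the frequencies. For each $\eta$, let $\omega_\eta$ be the first one with $|\eta-\omega_\eta''|\le M$. If there is none, the integrand vanishes and we put $\omega_\eta=0$. Define a function with values in a complex $L^2$ space by

$$
\Psi(z)(\eta)=\sum_\omega h_\omega e^{\mathrm i(\omega-\omega_\eta)'\cdot z}\hat\psi(\eta-\omega'').
$$

We have only multiplied by a scalar of modulus one, so $\|\Psi(z)\|^2=\mathcal I(z)$.

For each nonzero term, $\omega-\omega_\eta$ has at most $2d$ nonzero entries and $|(\omega-\omega_\eta)''|\le2M$. By Lemma 3.3, $\Psi$ is therefore a finite exponential sum in $z$ whose frequencies have norm at most $4M$.

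*Step 4: Taylor expansion.* Bernstein's inequality [7, Chapter 11] states that an exponential sum $\varphi$ on $\mathbb R$ with frequencies in $[-4M,4M]$ satisfies $\sup|\varphi'|\le4M\sup|\varphi|$. Apply it three times along lines to the inner products of $\Psi$ with unit vectors. If $\Psi_2$ is the Taylor polynomial of degree two at the origin, then for $|z|\le\tau$,

$$
\|\Psi(z)-\Psi_2(z)\|=O\big((M\tau)^3K/\tau\big)=O(K^{5/2}\tau^{5/4})=\tau\,o(1).
$$

Together with (3.5), this yields $\|\Psi_2(\tau\zeta_l)\|^2=\tau^2(\Phi_0(\zeta_l)+o(1))$. But $\|\Psi_2\|^2$ is a sum of squares of real polynomials of degree at most two. Lemma 3.1 gives

$$
0\le\sum_l\mu_l\|\Psi_2(\tau\zeta_l)\|^2=\tau^2(-1+o(1)),
$$

which is impossible for large $d$. □

## 4. Two quadratic forms and a factorization bound.

We replace each coordinate $s_i$ by three coordinates. For $y\in[0,1]$, let

$$
v(y)=(y,1,y^2),\qquad v'(y)=(1,0,2y).
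$$

Put $\Sigma=\tau^5\mathbb Z\cap[-1,1]$. For $\sigma\in\Sigma$ and a scalar or matrix function $X$ on $\mathbb R^3$, define

$$
(\mathcal E_\sigma X)(o,y)=\int_0^1X\big(o+\delta\sigma v'(y)+uv(y)\big)\,du,\qquad(o,y)\in\mathbb R^3\times[0,1].
$$

All $L^2$ norms below use Lebesgue measure and, for matrices, the Frobenius norm.

**Lemma 4.1.** *We have $\|\mathcal E_0X\|_{L^2}\le\|X\|_{L^2}$ and $\|(\mathcal E_\sigma-\mathcal E_0)X\|_{L^2}\le\sqrt{32\delta}\,\|X\|_{L^2}$.*

*Proof.* For fixed $y$, the operator $\mathcal E_0$ is an average of translations. This gives the first inequality.

For a frequency $\omega\in\mathbb R^3$, put $\varphi(y)=\omega\cdot v(y)$. The squared modulus of the Fourier multiplier of $\mathcal E_\sigma-\mathcal E_0$ is

$$
\big|e^{\mathrm i\delta\sigma\varphi'(y)}-1\big|^2\,\Big|\int_0^1e^{\mathrm iu\varphi(y)}du\Big|^2
\le2\delta|\varphi'(y)|\min\{1,4/\varphi(y)^2\}.
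$$

The polynomial $\varphi$ has at most two intervals of monotonicity, and $\int_{\mathbb R}\min\{1,4/t^2\}\,dt=8$. So the integral of the right side over $y$ is at most $32\delta$ for every $\omega$. Apply Plancherel's theorem. □

Let

$$
\Omega=[-1,K+2]^{3K},\qquad\Theta=[0,K]^{3K}\times[0,1]^K.
$$

For $\theta=(o,y)\in\Theta$, $s\in\Sigma^K$, and $u\in[0,1]^K$, let $w_\theta(s,u)\in\Omega$ have the blocks

$$
o_i+\delta s_iv'(y_i)+u_iv(y_i)\in\mathbb R^3,\qquad i=1,\dots,K.
$$

Write $s'\sqsubseteq s$ if $s'_i\in\{0,s_i\}$ for all $i$, and let $\#s'$ be the number of nonzero entries of $s'$.

The next lemma factors an averaged matrix function so that terms of high degree are small. It plays the role that [13, Lemma 3.3] plays for noise on the Boolean cube.

**Lemma 4.2.** *Let $A:\Omega\to\mathcal S_r$ be Borel with $\operatorname{tr}A\le r$. There are $\theta\in\Theta$ and matrices $Y_{s'}$, $s'\in\Sigma^K$, with $r$ columns and $\|Y_{s'}\|\le12\sqrt r$, such that for all $s\in\Sigma^K$,*

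$$
\int_{[0,1]^K}A(w_\theta(s,u))\,du=R(s)^TR(s),\qquad R(s)=\sum_{s'\sqsubseteq s}\tau^{\#s'}Y_{s'}.
$$

*Proof.* We use an inequality of Powers–Størmer type [19]:

$$
\|(Z-Z')^2\|_F\le\|Z^2-Z'^2\|_F\qquad(Z,Z'\succeq0).\tag{4.1}
$$

To verify it, let $e$ be a unit eigenvector of $Z-Z'$ with eigenvalue $\mu$. Then $|e^T(Z^2-Z'^2)e|=|\mu|\,e^T(Z+Z')e\ge\mu^2$. Square this and sum over an orthonormal eigenbasis.

Extend $A$ by zero to $(\mathbb R^3)^K$. We average its variables $w_1,\dots,w_K$ one at a time. At stage $i$, we construct a Borel matrix function $Y$ of

$$
(o_1,y_1),\dots,(o_i,y_i),w_{i+1},\dots,w_K,
$$

with block columns $Y_{s'}$ indexed by $\Sigma^i$. For $s\in\Sigma^i$, let $E_s$ be the constant matrix whose block row $s'$ is $\tau^{\#s'}I_r$ if $s'\sqsubseteq s$, and zero otherwise. We require

$$
E_s^TY^TYE_s=\mathcal E_{s_i}\cdots\mathcal E_{s_1}A,\qquad
\|Y^TY\|_{L^2}\le(1+12\sqrt\tau)^i\|A\|_{L^2},\tag{4.2}
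$$

where $\mathcal E_{s_l}$ acts on $w_l$. At stage zero, take $Y=A^{1/2}$.

Given stage $i$, put $X=Y^TY$ and $Z_\sigma=(\mathcal E_\sigma X)^{1/2}$, with $\mathcal E_\sigma$ acting on $w_{i+1}$. Define

$$
Y^+=\Big[\,Z_0\quad\big(\tau^{-1}(Z_\sigma-Z_0)\big)_{\sigma\in\Sigma\setminus\{0\}}\Big].
$$

Its block columns are indexed by $\Sigma^{i+1}$, and $Y^+E_{(s,\sigma)}=Z_\sigma E_s$. Since $E_s^TZ_\sigma^2E_s=\mathcal E_\sigma(E_s^TXE_s)$, the identity in (4.2) is preserved. By (4.1),

$$
\|(Y^+)^TY^+\|_F=\|Y^+(Y^+)^T\|_F\le\|\mathcal E_0X\|_F+\tau^{-2}\sum_{\sigma\ne0}\|(\mathcal E_\sigma-\mathcal E_0)X\|_F.
$$

The sum has at most $2\tau^{-5}$ terms. By Lemma 4.1, the $L^2$ norm grows by a factor of at most $1+2\tau^{-7}\sqrt{32\delta}\le1+12\sqrt\tau$. This completes the induction.

At stage $K$, the mean of $\|Y^TY\|_F^2$ over $\Theta$ is at most

$$
(1+12\sqrt\tau)^{2K}(1+3/K)^{3K}r^2\le2e^9r^2<12^4r^2.
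$$

Hence $\|Y\|\le12\sqrt r$ at some $\theta\in\Theta$, and the same bound holds for each block column. □

We now define the two quadratic forms. For $\xi=(\xi_0,\xi_1,\xi_2,w)\in\mathbb R^3\times(\mathbb R^3)^K=\mathbb R^N$, let

$$
W_j(w)=\sum_{i=1}^K\chi_{ji}(w_{i1}^2-w_{i2}w_{i3}),\qquad g_j(\xi)=W_j(w)-2\xi_0\xi_j\qquad(j=1,2).
$$

The forms $g_j$ do not depend on $\tau$, and $\|g_j\|\le1$. Both vanish at the points

$$
\xi(w)=\big(1,\tfrac12W_1(w),\tfrac12W_2(w),w\big).
$$

For $w\in\Omega$, these points satisfy

$$
1\le|\xi(w)|^2=O(K^6)=O(\tau^{-1/2}).\tag{4.3}
$$

For each $\theta=(o,y)\in\Theta$, introduce linear coordinates $(\xi_0,s,u,t,\kappa)$ on $\mathbb R^N$ by

$$
\begin{aligned}
w_i&=\xi_0o_i+\delta s_iv'(y_i)+u_iv(y_i)+\delta^2t_i(0,0,1),\\
\delta^2\kappa_j&=\xi_j-W_j(o,w)+\tfrac12\xi_0W_j(o).
\end{aligned}
$$

Here $W_j(\cdot,\cdot)$ is the symmetric bilinear form of $W_j$. The vectors $v'(y),v(y),(0,0,1)$ have bounded entries and determinant one. Consequently, the map from $\xi$ to the new coordinates is invertible and has norm $O(K^3\delta^{-2})$.

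The identity

$$
(\delta s_i+y_iu_i)^2-u_i(2y_i\delta s_i+y_i^2u_i+\delta^2t_i)=\delta^2(s_i^2-u_it_i)
$$

shows that

$$
\delta^{-2}g_j=S_j(s)-\sum_i\chi_{ji}u_it_i-2\xi_0\kappa_j.\tag{4.4}
$$

With $(z,\rho,\beta)$ obtained from $s$ as in section 3, define the quadratic forms

$$
\begin{aligned}
\Pi_\theta&=\tau^2(\xi_0^2+|\rho|^2)+\tau^{-2}\big(|\kappa|^2+\tfrac14|\beta|^2\big)+\tau^3|u|^2+\tau^{-3}|t|^2,\\
f_\theta&=\delta^2\big(T(z)+\Pi_\theta\big).
\end{aligned}
$$

**Lemma 4.3.** *For every $\theta\in\Theta$, we have $\|f_\theta\|\le\tau^{-34}$ and*

$$
f_\theta+\max\{g_1,g_2,0\}\ge0\quad\text{on }\mathbb R^N,\tag{4.5}
$$

$$
f_\theta\big(\xi(w_\theta(s,u))\big)=\delta^2\big(\Phi(s)+\tau^3|u|^2\big).\tag{4.6}
$$

*Proof.* The bound on the coordinate map gives $\|f_\theta\|=O(K^6\delta^{-2}\tau^{-3})\le\tau^{-34}$. By (3.2), (4.4), and the arithmetic-geometric mean inequality,

$$
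|q_j(z)-\delta^{-2}g_j|\le|\rho||\beta|+|u||t|+2|\xi_0||\kappa|\le\Pi_\theta.
$$

So (4.5) follows from Lemma 3.1. At the point in (4.6), we have $\xi_0=1$, $t=0$, and $g_1=g_2=0$. Then (4.4) gives $\kappa_j=S_j(s)/2$, and substitution proves (4.6). □

The following theorem is the source of all our lower bounds.

**Theorem 4.4.** *Under (3.1), suppose that a Borel map $A:\Omega\to\mathcal S_r$ and matrices $B_\theta\in\mathcal S_r$ satisfy*

$$
|A(w)\cdot B_\theta-f_\theta(\xi(w))|\le\tau^{33}\qquad(w\in\Omega,\ \theta\in\Theta).
$$

*Then $r\ge\tau^{-d}$.*

*Proof.* Suppose that $r<\tau^{-d}$. By (4.3) and Lemma 4.3, all the products $A(w)\cdot B_\theta$ are at most $\tau^{-35}$.

We first rescale the factors, in the manner of [9]. Take $r$ minimal. The ranges of each of the two families then span $\mathbb R^r$, since otherwise both could be compressed to a smaller subspace. Thus a finite sum of the $B_\theta$ is positive definite, and $A$ is bounded. The closed convex hull of $A(\Omega)$ is compact and contains a positive definite matrix.

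Apply a congruence to $A$, and the inverse transpose congruence to the $B_\theta$, so that $I$ maximizes the determinant on this hull. First order optimality gives $\operatorname{tr}A(w)\le r$. Since $I$ belongs to the hull, also $\operatorname{tr}B_\theta\le\tau^{-35}$.

Take $\theta$ and $R$ from Lemma 4.2. Average the hypothesis over $w=w_\theta(s,u)$, $u\in[0,1]^K$. Since $\tau^{33}=\delta^2\tau^3$, equation (4.6) gives

$$
\|\delta^{-1}R(s)B_\theta^{1/2}\|_F^2=\Phi(s)+O(K\tau^3)\qquad(s\in\Sigma^K).
$$

Keep the terms of degree at most $d$:

$$
h(s)=\delta^{-1}\sum_{s'\sqsubseteq s,\ \#s'\le d}\tau^{\#s'}Y_{s'}B_\theta^{1/2}.
$$

For each $s$, there are at most $K^j$ terms of degree $j$. The Frobenius norm of the omitted part is therefore at most

$$
12\sqrt r\,\tau^{-15-35/2}\sum_{j>d}(K\tau)^j\le\tau^{5d/12-33}\le\tau^5.
$$

Here we used $K\tau\le\tau^{11/12}$, $r<\tau^{-d}$, and the fact that $d$ is large. By (3.3), it follows that $\|h(s)\|_F^2=\Phi(s)+O(K\tau^3)$ on $\Sigma^K$.

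Extend $h$ to $[-1,1]^K$ by rounding each coordinate toward zero to a point of $\Sigma$. The condition $s'\sqsubseteq s$ involves only the coordinates in the support of $s'$, so the extension is $d$-local. By (3.3), rounding changes $\Phi$ by $O(K^2\tau^3)$. The total error is less than $\tau^{5/2}$, contrary to Theorem 3.4. □

## 5. Size of conic relaxations.

We now transfer Theorem 4.4 to the sets of the introduction.

**Theorem 5.1.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. Let $\mathcal F$ be $\mathcal K_p$ or $\mathcal B_p$, let $n=3p$, and put $n_\epsilon=\min\{n,\epsilon^{-1/864}\}$. If $n_\epsilon\ge n_0$, then*

$$
r(\mathcal F,\epsilon)\ge(1/\epsilon)^{\alpha n_\epsilon}.
$$

*In particular, for $n\ge n_0$ and $0<\epsilon\le n^{-864}$,*

$$
(1/\epsilon)^{\alpha n}\le r(\mathcal F,\epsilon)\le(1/\epsilon)^{2n}.
$$

*Proof.* The upper bound follows from Lemma 2.2. For the lower bound, take

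$$
\tau=\epsilon^{1/72},\qquad d=\lfloor n_\epsilon/162000\rfloor.
$$

Then (3.1) holds and $N\le p$. Regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^p$, and let $g_j$ and $f_\theta$ ignore the other coordinates.

Let $H_j$ be the $p\times p$ matrix of $g_j$. Put $J_j=(I+H_j/2)^{1/2}$ and $\Delta^j=x^j-J_jx^3$. We have $\|J_j\|\le\sqrt{3/2}$ and $|J_jx^3|^2=|x^3|^2+g_j(x^3)/2$. Expanding $|x^j|^2$ gives

$$
g_j(x^3)\le2(|x^j|^2-|x^3|^2)+5|\Delta^j||x^3|.
$$

Define

$$
\tilde f_\theta(x)=f_\theta(x^3)+\tau^{35}|x^3|^2+7\tau^{-35}\big(|\Delta^1|^2+|\Delta^2|^2\big).
$$

Since $2\sqrt7>5$, inequality (4.5) implies

$$
\tilde f_\theta(x)+2\max\{|x^1|^2-|x^3|^2,\ |x^2|^2-|x^3|^2,\ 0\}\ge0.\tag{5.1}
$$

Set $U_\theta=\tilde f_\theta$ for $\mathcal K_p$, and $U_\theta=\tilde f_\theta+2(1-|x^3|^2)$ for $\mathcal B_p$. In both cases, $U_\theta\in D_{n+1}$ and $\|U_\theta\|=O(\tau^{-35})$.

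For $w\in\Omega$, let

$$
x(w)=\big(J_1\xi(w),\,J_2\xi(w),\,\xi(w)\big)/|\xi(w)|.
$$

Its three blocks are unit vectors because $g_j(\xi(w))=0$. Hence $x(w)\in\mathcal K_p\cap\mathcal B_p$. Moreover,

$$
\big(U_\theta+\epsilon\|U_\theta\|I\big)(x(w))=\frac{f_\theta(\xi(w))}{|\xi(w)|^2}+O(\tau^{35}).\tag{5.2}
$$

An $\epsilon$-accurate cone of size $r$ contains every $U_\theta+\epsilon\|U_\theta\|I$. Apply Lemma 2.3 and multiply the factor at $x(w)$ by $|\xi(w)|^2$. By (4.3) and (5.2), the resulting factors satisfy the hypothesis of Theorem 4.4. Therefore $r\ge\epsilon^{-d/72}$. □

*Remark 1.* By Lemma 2.1, the lower bound also applies, up to the additive term $n+m+1$, to any cone for which COR1 has gap less than $\epsilon$ on all objectives of norm one that are bounded below. In contrast, Bienstock's polynomial time algorithm applies to $\mathcal B_p$ once the redundant constraint $|x|^2\le3$ is added.

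The symmetry of these two sets is not needed for a large exponent. For a general QCQP, let $\nu$ be the least number of negative eigenvalues of $\sum_i\lambda_iQ_i$ over all nonzero $\lambda\in\mathbb R^m$, with no sign restriction on $\lambda$.

**Theorem 5.2.** *There are absolute constants $\alpha>0$ and $n_0$ such that, if $m\ge2$ and $\nu\ge n_0m$, then*

$$
r(\mathcal F,\epsilon)\ge(1/\epsilon)^{\alpha\nu/m}
$$

*for all positive $\epsilon$ below a threshold depending on the constraints.*

*Proof.* We use the following result from [1, Chapter 20]. If every nonzero combination of $m$ quadratic forms has at least $m$ negative eigenvalues, then the forms have a common zero at which their gradients are linearly independent. By the implicit function theorem and homogeneity, the forms then jointly take every value in $\mathbb R^m$.

Let $p=\lfloor(\nu/m-2)/3\rfloor$. We choose $v_0,\dots,v_{3p}$ successively, subject to

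$$
c_i^Tv_l=0,\qquad v_{l'}^TQ_iv_l=0\qquad(1\le i\le m,\ l'<l).
$$

At each step, these equations define a subspace of codimension at most $m(3p+1)\le\nu-m$. The quoted result applies on that subspace, so the vector $(\frac12v_l^TQ_iv_l)_i$ can be prescribed. Prescribe $(b_1,\dots,b_m)$ for $v_0$. For the remaining vectors, prescribe

$$
(1,0,0,\dots,0),\qquad(0,1,0,\dots,0),\qquad(-1,-1,0,\dots,0),
$$

each $p$ times in this order. The orthogonality relations and these nonzero values make $v_1,\dots,v_{3p}$ linearly independent. The affine injection $\iota(x)=v_0+\sum_{l\ge1}x_lv_l$ satisfies

$$
G_j(\iota(x))=|x^j|^2-|x^3|^2\quad(j=1,2),\qquad G_i(\iota(x))=0\quad(i>2).
$$

Using orthogonal projection onto its image, write $\hat x\in\mathbb R^n$ as $\iota(x)+\Delta$. Both $x$ and $\Delta$ are affine in $\hat x$. There is a constant $\Gamma$, independent of $\tau\le1$, such that

$$
|G_j(\hat x)-G_j(\iota(x))|\le\tau^{35}(1+|x|^2)+\Gamma\tau^{-35}|\Delta|^2\qquad(j=1,2).
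$$

Take $d=\lfloor p/54000\rfloor$ and $\tau=\epsilon^{1/72}$. Then (3.1) holds for small $\epsilon$, and (5.1) shows that

$$
U_\theta(\hat x)=\tilde f_\theta(x)+2\tau^{35}(1+|x|^2)+2\Gamma\tau^{-35}|\Delta|^2
$$

is nonnegative on $\mathcal F$. Its norm is $O(\tau^{-35})$, and (5.2) holds at the uniformly bounded feasible points $\iota(x(w))$. The implied constants now depend on the constraints. For small $\epsilon$, Lemma 2.3 and Theorem 4.4 again give $r(\mathcal F,\epsilon)\ge\epsilon^{-d/72}$. □

*Remark 2.* Fix $m\ge2$ and draw the $Q_i$ independently from the Gaussian orthogonal ensemble. Then $\nu\ge n/3$ with probability tending to one. This follows from the semicircle law at a fixed fine net of unit vectors $\lambda$, together with $\|Q_i\|=O(\sqrt n)$. For such constraints, the exponent of $r(\mathcal F,\epsilon)$ as $\epsilon\to0$ is therefore of order $n$.

## 6. KKT solutions and computable cones.

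For a KKT pair $(x^*,\lambda^*)$ of QCQP, the two conditions of [15] are as follows.

**Condition 1** (linear independence)**.** The gradients of the constraints active at $x^*$ are linearly independent.

**Condition 2** (extended global optimality)**.** The function $L(\cdot,\lambda^*)-F(x^*)$ belongs to $D_{n+1}$.

If both hold and $Q+\sum_i\lambda_i^*Q_i$ is invertible, two conic programs over $D_{n+1}$ and one linear system recover $x^*$ [15, Theorem 4.6]. Algorithm 1 of [15] replaces $D_{n+1}$ by $C_{n+1}$, and it returns a solution only if COR1 has no gap. The next theorem shows the cost of this replacement.

**Theorem 6.1.** *There is an absolute constant $\alpha>0$ such that the following holds for all large $d$. Let $n=54000d-6$ and*

$$
\mathcal F=\{\xi\in\mathbb R^n:g_1(\xi)\le0,\ g_2(\xi)\le0\}.
$$

*For every cone $C_{n+1}\subseteq D_{n+1}$ of size at most $n^{\alpha n}$, there is an objective $F$ with $\|F\|\le n^{408}$ such that:*

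(i) *QCQP has a KKT pair that satisfies Conditions 1 and 2, with $\lambda^*=(1,1)$ and an invertible Lagrangian Hessian;*

(ii) $V(\mathrm{COR1})\le V(\mathrm{QCQP})-n^{-408}$.

*Proof.* Here $n=N$. Take $\tau=K^{-12}$ and, in the coordinates associated with $\theta$, put

$$
F_\theta=f_\theta+\tau^{100}(z_3-1)^2-g_1-g_2.
$$

By the bound on the coordinate map, the second term has norm at most $\tau^{38}$. Hence $\|F_\theta\|\le K^{408}+3\le n^{408}$.

Let $\xi^*$ have $z=(-1,-1,1)$ and $\xi_0,\rho,\beta,u,t,\kappa$ all zero. Then $\ell_1=\ell_2=0$. By (4.4), both constraints are active at $\xi^*$, with differentials $-2\delta^2\ell_1$ and $-2\delta^2\ell_2$. This proves Condition 1.

For $\lambda^*=(1,1)$, the Lagrangian is

$$
\delta^2\ell_1\ell_2+\delta^2\Pi_\theta+\tau^{100}(z_3-1)^2.
$$

It vanishes together with its gradient at $\xi^*$, and it is nonnegative on $\mathcal F$ by (4.5). So $(\xi^*,\lambda^*)$ is a KKT pair satisfying Condition 2, and $V(\mathrm{QCQP})=0$. The Hessian is invertible because $\Pi_\theta$ is positive definite in the coordinates other than $\ell_1,\ell_2,z_3$. Thus (i) holds for every $\theta$.

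Suppose that (ii) fails for every $\theta$. Since $n^{-408}\le\tau^{34}$, Lemma 2.1 gives $F_\theta+\tau^{34}\in C^+$ for all $\theta$. At the feasible points $\xi(w)$, $w\in\Omega$, this function differs from $f_\theta$ by at most $\tau^{33}$. By Lemma 2.3 and Theorem 4.4, the size of $C_{n+1}$ is at least $K^{12d}-n-3$. This exceeds $n^{\alpha n}$ for a suitable absolute $\alpha>0$ and all large $d$. □

## 7. Conclusion.

With one strictly feasible quadratic constraint, $D_{n+1}$ has an exact semidefinite description of linear size. We have shown that with two nonconvex constraints, or three ball constraints, an approximation of accuracy $\epsilon\le n^{-864}$ can require size $(1/\epsilon)^{\Omega(n)}$. A grid attains this order. Restricting to problems that satisfy the extended global optimality condition does not remove the exponential cost.

The bounds do not apply to cones or cutting planes generated from the objective. They also leave open whether an exponential bound at inverse polynomial accuracy holds for the intersection of two ellipsoids, where $\nu=0$. Another open problem is to find the coarsest accuracy at which exponential size becomes necessary.
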